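# A Short Proof of the Statistical Error Bound for Chain-of-Thought Prompting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhang, Chen and Yang (2024) proved that, in a latent task model, the error of Chain-of-Thought (CoT) prompting exceeds the pretraining error by an amount that is exponentially small in the number of demonstrations. We give a two-step elementary proof of this theorem. The first step bounds the whole excess error in terms of one number, the posterior probability of the correct class of tasks. The second controls that number by one expectation and one use of Markov's inequality. The variational bound, Pinsker's inequality, the martingale concentration lemma and the union bound of the original proof are no longer needed. The result is also stronger: the exponent doubles, the constants are explicit, and the bound is sharp up to a constant factor for a perfectly pretrained model.

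## 1 Introduction

A CoT prompt (Wei et al., 2022) shows a Large Language Model (LLM) several worked examples, intermediate steps included, and then poses a new query. Hu et al. (2024) treat this procedure as a statistical estimator. In their model a hidden task $\theta^*$ generates $n$ examples of $H$ steps each. The LLM approximates the Bayesian predictor under a prior $\pi$ on a finite set of tasks. Their main theorem (Theorem 5.5 there) states that, with probability $1-\delta$,

$$
\mathtt{err}_{\rm CoT}\le \mathcal O\big(Hb^*\,\delta^{-1}\,\pi(\theta^*)^{-1/2}\,|\Theta^\complement|\,e^{-\lambda n}\big)+\mathtt{err}_{\rm pre}. \tag{1.1}
$$

Here $\Theta^\complement$ is the set of wrong tasks, $\lambda$ is their separation from $\theta^*$, and $b^*$ bounds the log-likelihood error of the LLM in one step.

The original proof has four stages:

1. An error decomposition based on Pinsker's inequality (their Lemma 5.2).
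2. An evidence lower bound with a specially chosen variational distribution (Proposition C.2).
3. A tail bound for each likelihood ratio, derived from a martingale inequality (Lemmas C.3 and H.2).
4. A union bound over the wrong tasks.

We ask three questions about this argument.

**(a)** How much of this machinery does (1.1) need?

**(b)** Is the rate in (1.1) the true one?

**(c)** Does a simpler proof still give the refinements of (1.1)?

For Question (a), we show that none of these four tools is needed. If the correct class of tasks has posterior probability $u$, then the Bayesian predictor is pointwise at least $u$ times the true answer distribution. This one inequality controls both the cost of not knowing the task and its interaction with imperfect pretraining. We then bound $u$ by treating all wrong tasks in a single random variable. The complete proof is Appendix A.

For Question (b), the shorter proof improves $e^{-\lambda n}$ to $(1-\lambda)^{2n}\le e^{-2\lambda n}$, and an example shows that this rate is attained.

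For Question (c), small changes to the proof handle equivalence classes, infinite task spaces and shifted queries. They also give a bound without $b^*$.

As in (1.1), the pretraining error $\mathtt{err}_{\rm pre}$ stays on the right-hand side throughout. Estimating it for transformers is a separate part of Hu et al. (2024), which we neither use nor reprove.

**Notation.** Logarithms are natural, and $[M]=\{1,\dots,M\}$. For distributions on a finite set, $\mathtt{KL}(p,q)=\sum p\log(p/q)$, where terms with $p=0$ vanish. The squared Hellinger distance is $\mathrm{Hel}^2(p,q)=1-\sum\sqrt{pq}$. Comparing derivatives gives

$$
\log(1+x^2)\le\min\{x,x^2\},\qquad x\ge 0. \tag{1.2}
$$

## 2 Related Works

**Bayesian Analyses of Prompting.** The latent task view of in-context learning is developed by Xie et al. (2022), Wies et al. (2023), Jiang (2023) and Zhang et al. (2023). More recently, Wakayama and Suzuki (2025) prove posterior concentration under tail conditions on log-likelihood ratios. Tong et al. (2026a,b) obtain exponential convergence of individual answer probabilities for sufficiently long prompts. Jiao et al. (2026, Theorem 12) bound the error in an answer probability by a pretraining term plus the posterior mass outside the most likely task, which is close in spirit to our first step. These results use other losses or hypotheses. We know of no proof of (1.1) besides the original.

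**Square Roots in Posterior Concentration.** Bounding posterior quantities by square roots of likelihood ratios is a classical idea. Rényi (1964) and Hellman and Raviv (1970) use bounds of this kind for finitely many hypotheses. Walker (2004) uses sums of square roots of prior masses to prove Bayesian consistency. Our second step is an instance of this idea. The observation that a mixture dominates each weighted component is likewise standard in universal prediction (Merhav and Feder, 1998).

**Relation to the Original Proof.** The closest work is Hu et al. (2024), from which we take the model and the hypotheses. We also keep two elementary ingredients of their Lemma 5.2: multiplying the one-step likelihood ratios, and splitting the logarithm at the Bayesian predictor. Their Proposition C.2 reappears as an immediate consequence of mixture domination. Our contribution is to let that domination control the entire excess error, and to sum over tasks before passing to a tail bound. No result from the cited papers is assumed in our proofs.

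## 3 Background

**The Multi-Step Latent Variable Model.** Reasoning steps take values in a finite set $\mathcal L$. Tasks form a finite set $\Theta$ with prior $\pi$. Each task $\theta$ specifies a law for the query $z_0$ and transition probabilities $\mathbb P(z_h\mid z_{0:h-1},\theta)$ for $h\in[H]$. The answer is $y=z_H$.

A prompt $S=(s^1,\dots,s^n,z_0^{\rm test})$ consists of $n$ complete chains $s^i=z^i_{0:H}$ and the query of a test chain. The chains are i.i.d. given the task, so

$$
\mathbb P(S\mid\theta)=\mathbb P(z_0^{\rm test}\mid\theta)\prod_{i=1}^n\mathbb P(s^i\mid\theta). \tag{3.1}
$$

When no task is specified, $\mathbb P$ denotes the mixture over $\theta\sim\pi$. We fix a target task $\theta^*$ and draw $S\sim\mathbb P(\cdot\mid\theta^*)$. We take $\pi(\theta^*)>0$, since (1.1) is vacuous otherwise.

**Three Answer Distributions.** Given $S$, define

$$
p(y)=\mathbb P(y\mid z_0^{\rm test},\theta^*),\qquad q(y)=\mathbb P(y\mid S),\qquad r(y)=\mathbb P_{\rm LLM}(y\mid S).
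$$

These are the truth, the Bayesian predictor and the LLM's prediction. The LLM generates $z_{1:H}^{\rm test}$ one step at a time, and $r$ is the marginal law of the last step. Conditional independence gives

$$
q(y)=\sum_{\theta\in\Theta}\pi(\theta\mid S)\,\mathbb P(y\mid z_0^{\rm test},\theta),\qquad \pi(\theta\mid S)\propto\pi(\theta)\,\mathbb P(S\mid\theta). \tag{3.2}
$$

The two errors in (1.1) are

$$
\mathtt{err}_{\rm CoT}=\mathtt{KL}(p,r),\qquad \mathtt{err}_{\rm pre}=\mathtt{KL}(q,r).
$$

## 4 Statistical Errors of CoT Prompting

### 4.1 The Main Bound

The hypotheses are Assumptions 5.1 and 5.4 of Hu et al. (2024).

**Assumption 4.1.** There is $b^*\ge0$ such that, for every $h\in[H]$, every history $t=(S,z^{\rm test}_{1:h-1})$ of positive probability, and every $z\in\mathcal L$,

$$
e^{-b^*}\,\mathbb P(z\mid t)\le\mathbb P_{\rm LLM}(z\mid t)\le e^{b^*}\,\mathbb P(z\mid t).
$$

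We state this condition on the test chain, which is where the original proof applies it. The index range printed in the original assumption stops one example earlier; see Section 4.2.

**Definition 4.2.** Two tasks are *equivalent* if they give the same conditional law of $y$ given $z_0$, for every $z_0$. Write $\Theta_{\rm eq}$ for the class of $\theta^*$, and $\Theta^\complement=\Theta\setminus\Theta_{\rm eq}$.

**Assumption 4.3.** There is $\lambda\in(0,1]$ such that, for every $\theta\in\Theta^\complement$,

$$
\mathrm{Hel}^2\big(\mathbb P(z_{0:H}=\cdot\mid\theta^*),\,\mathbb P(z_{0:H}=\cdot\mid\theta)\big)\ge\lambda .
$$

**Theorem 4.4.** *Let $n\ge0$ and $\delta\in(0,1]$, and set*

$$
\varepsilon=\frac{(1-\lambda)^n}{\delta}\sqrt{\frac{|\Theta^\complement|\,\pi(\Theta^\complement)}{\pi(\theta^*)}}. \tag{4.1}
$$

*Under Assumptions 4.1 and 4.3, with probability at least $1-\delta$ over the prompt,*

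$$
\mathtt{err}_{\rm CoT}\le\mathtt{err}_{\rm pre}+(1+2Hb^*)\log(1+\varepsilon^2).
$$

The proof is in Appendix A.

**Recovering the Original Theorem.** Put $\varepsilon_0=\delta^{-1}\pi(\theta^*)^{-1/2}|\Theta^\complement|e^{-\lambda n}$, so that $\varepsilon\le\varepsilon_0$. Theorem 4.4 and (1.2) give

$$
\mathtt{err}_{\rm CoT}\le\mathtt{err}_{\rm pre}+\big(\min\{1,\varepsilon_0\}+2Hb^*\big)\,\varepsilon_0 .
$$

This is (1.1) with absolute constant $3$ whenever $Hb^*\ge\min\{1,\varepsilon_0\}$. It therefore holds for every $n$ if $Hb^*\ge1$, as is the case for the value of $b^*$ derived in Section 6 of Hu et al. (2024). It also holds for any fixed $b^*>0$ once $n$ is large.

The original proof absorbs a term $\varepsilon_0^2$ into its $\mathcal O(\cdot)$ in the same way. Some such convention is necessary, because (1.1) cannot hold uniformly as $b^*\to0$ with $n$ fixed (Section 4.2).

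**The Improved Rate.** Using $\log(1+\varepsilon^2)\le\varepsilon^2$ instead gives

$$
\mathtt{err}_{\rm CoT}\le\mathtt{err}_{\rm pre}+(1+2Hb^*)\,\frac{|\Theta^\complement|}{\delta^2\,\pi(\theta^*)}\,e^{-2\lambda n}.
$$

Hu et al. (2024, Theorem C.1) reach the exponent $2\lambda$ only under perfect pretraining, and with $|\Theta^\complement|^2$ in place of $|\Theta^\complement|$. Removing Pinsker's inequality doubles the exponent, and removing the union bound saves the factor $|\Theta^\complement|$.

### 4.2 Sharpness

**Proposition 4.5.** *Let $M,n\ge1$ be integers and let $\gamma,\pi_*\in(0,1)$. There is a model with $|\Theta^\complement|=M$, $\pi(\theta^*)=\pi_*$, $\lambda=1-\sqrt{\gamma/M}$ and $\mathbb P_{\rm LLM}=\mathbb P$ in which, with probability at least $\delta=M^{1-n}$,*

$$
\mathtt{err}_{\rm CoT}\ge\log\frac{1+\varepsilon^2}{1+\gamma\varepsilon^2}\ge\frac{(1-\gamma)\,\varepsilon^2}{1+\varepsilon^2},
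$$

*where $\varepsilon$ is given by (4.1).*

The proof is in Appendix B.1. For $\gamma\le1/2$ and $\varepsilon\le1$, the error is thus at least $\varepsilon^2/4$ with probability at least $\delta$. By Theorem 4.4, it is at most $4\varepsilon^2$ with probability at least $1-\delta/2$. On this family, the dependence on $n$, $\delta$, $|\Theta^\complement|$ and $\pi(\theta^*)$ is therefore correct up to an absolute constant.

The case $M=1$ justifies our two conventions for reading (1.1). There the prompt is deterministic, $p(1)=1$ and $0<q(1)<1$.

- The perfect model satisfies Assumption 4.1 for every $b^*>0$, yet $\mathtt{err}_{\rm CoT}>0=\mathtt{err}_{\rm pre}$. So the prefactor cannot vanish with $b^*$.
- If the LLM were unconstrained on the test chain, we could take $r(1)=\eta$ and $r(0)=1-\eta$. Then $\mathtt{err}_{\rm CoT}-\mathtt{err}_{\rm pre}=q(0)\log(1/\eta)+\mathcal O(1)$, which is unbounded as $\eta\to0$. So the assumption must cover the test chain.

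### 4.3 Extensions

The following results are proved in Appendix B and are not needed for Theorem 4.4. The first counts groups of similar tasks instead of individual tasks.

**Corollary 4.6.** *Allow $\Theta$ to be any measurable space, possibly with $\pi(\theta^*)=0$, and keep Assumptions 4.1 and 4.3. Suppose $\Theta^\complement$ is partitioned into measurable cells $C_1,\dots,C_N$ with points $\theta_j\in C_j$ such that, for all $\theta\in C_j$ and all $z_{0:H}$,*

$$
\mathbb P(z_{0:H}\mid\theta)\le e^{\alpha}\,\mathbb P(z_{0:H}\mid\theta_j),\qquad \mathbb P(z_0\mid\theta)\le e^{\alpha_0}\,\mathbb P(z_0\mid\theta_j).
$$

*Suppose also that $a>0$ satisfies $\int_{\Theta_{\rm eq}}\mathbb P(S\mid\theta)\,\mathrm d\pi(\theta)\ge a\,\mathbb P(S\mid\theta^*)$ for all $S$. Then Theorem 4.4 holds with*

$$
\varepsilon=\delta^{-1}\sqrt{N/a}\;e^{-(\lambda-\alpha/2)n+\alpha_0/2}.
$$

Taking the equivalence classes as cells and $a=\pi(\theta^*)$ recovers Theorem 5.7 of Hu et al. (2024), with a better exponent. For a continuous prior, one can take $a=c_0^{\,n(H+1)+1}\pi(\Theta_{\rm eq})$, provided $\pi(\Theta_{\rm eq})>0$ and all one-step probabilities are at least $c_0>0$.

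The next result allows the query to come from a shifted distribution.

**Corollary 4.7.** *In the setting of Theorem 4.4, draw the query instead from a law $\mu(\cdot\mid s^1,\dots,s^n)\le\kappa\,\mathbb P(z_0=\cdot\mid\theta^*)$. Then*

$$
\mathbb E[\mathtt{err}_{\rm CoT}]\le\mathbb E[\mathtt{err}_{\rm pre}]+(1+2Hb^*)\sqrt{\frac{\kappa\,|\Theta^\complement|\,\pi(\Theta^\complement)}{\pi(\theta^*)}}\;e^{-\lambda n}.
$$

The corresponding prompting term in Corollary 6.6 of Hu et al. (2024) decays like $e^{-\lambda n/2}$.

Finally, Assumption 4.1 can be dropped if the coefficient of $\mathtt{err}_{\rm pre}$ may exceed one by an exponentially small amount.

**Proposition 4.8.** *Under Assumption 4.3 alone, with $\varepsilon$ as in (4.1), with probability at least $1-\delta$,*

$$
\mathtt{err}_{\rm CoT}\le(1+\varepsilon^2)\,\mathtt{err}_{\rm pre}+2\varepsilon .
$$

## 5 Conclusion

The exponential error bound for CoT prompting rests on two facts: a mixture dominates its weighted components, and the Hellinger affinity $\sum\sqrt{pq}$ multiplies over independent examples. Using them directly shortens the proof and gives the sharp rate. The first fact does not depend on the number of demonstrations, so any other bound on the posterior mass of the correct class transfers at once to the error of the LLM.

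## A Proof of Theorem 4.4

*Proof.* Let $u=\pi(\Theta_{\rm eq}\mid S)$, which is positive almost surely.

**Step 1: Bound the excess error in terms of $u$.** Every task in $\Theta_{\rm eq}$ predicts $p$, so (3.2) gives

$$
q\ge u\,p. \tag{A.1}
$$

Multiplying Assumption 4.1 over the $H$ steps and summing out the intermediate steps gives $e^{-Hb^*}q\le r\le e^{Hb^*}q$. Hence $g=\log(q/r)+Hb^*$ takes values in $[0,2Hb^*]$ on the support of $q$, which contains the support of $p$. Summing over that set, where $\sum(p-q)=0$, we get

$$
\begin{aligned}
\mathtt{err}_{\rm CoT}-\mathtt{err}_{\rm pre}
&=\sum p\log\frac pq+\sum(p-q)\,g\\
&\le\log\frac1u+2Hb^*(1-u)\;\le\;(1+2Hb^*)\log\frac1u .
\end{aligned} \tag{A.2}
$$

The first inequality uses (A.1) in the forms $p/q\le1/u$ and $p-q\le(1-u)p$. The second uses $1-u\le\log(1/u)$.

**Step 2: Bound $u$ by one expectation.** Define

$$
W=\sum_{\theta\in\Theta^\complement}\sqrt{\frac{\pi(\theta)\,\mathbb P(S\mid\theta)}{\pi(\theta^*)\,\mathbb P(S\mid\theta^*)}} .
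$$

By Bayes' rule, the squares of the summands add up to $(1-u)/\pi(\theta^*\mid S)\ge(1-u)/u$. Thus $1/u\le1+W^2$. Moreover,

$$
\mathbb E[W]=\sum_{\theta\in\Theta^\complement}\sqrt{\frac{\pi(\theta)}{\pi(\theta^*)}}\;\sum_S\sqrt{\mathbb P(S\mid\theta)\,\mathbb P(S\mid\theta^*)}
\;\le\;(1-\lambda)^n\sum_{\theta\in\Theta^\complement}\sqrt{\frac{\pi(\theta)}{\pi(\theta^*)}}\;\le\;\delta\varepsilon . \tag{A.3}
$$

Indeed, the sum over $S$ factorizes by (3.1). Each demonstration contributes at most $1-\lambda$ by Assumption 4.3, and the query contributes at most $1$. The last inequality is Cauchy–Schwarz.

By Markov's inequality, $W\le\varepsilon$ with probability at least $1-\delta$. On this event $1/u\le1+\varepsilon^2$, and (A.2) gives the theorem. ∎

## B Proofs of the Results in Sections 4.2 and 4.3

### B.1 Proof of Proposition 4.5

*Proof.* Take $H=1$ and $\mathcal L=\{0,1,\dots,M\}$, and let every query be $0$. Under $\theta^*$, the answer is uniform on $[M]$. For $j\in[M]$, task $\theta_j$ has prior mass $(1-\pi_*)/M$. It answers $j$ with probability $\gamma$ and $0$ otherwise. Its squared Hellinger distance from $\theta^*$ is $1-\sqrt{\gamma/M}$.

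With probability $\delta=M^{1-n}$, all $n$ demonstrated answers coincide. Exactly one wrong task then has positive likelihood, and the posterior odds against $\theta^*$ are

$$
\frac{(1-\pi_*)M^{-1}\gamma^n}{\pi_*M^{-n}}=\frac{1-\pi_*}{\pi_*}\,\gamma^nM^{n-1}=\varepsilon^2 .
$$

Hence $q([M])=(1+\gamma\varepsilon^2)/(1+\varepsilon^2)$. Since $p$ is supported on $[M]$, Jensen's inequality gives $\mathtt{KL}(p,q)\ge-\log q([M])$, which is at least $1-q([M])$. As $r=q$, these are the two claimed bounds. ∎

### B.2 Proof of Corollary 4.6

*Proof.* Step 1 of Appendix A is unchanged, with an integral in (3.2). In Step 2, use

$$
W=e^{(n\alpha+\alpha_0)/2}\sum_{j=1}^N\sqrt{\frac{\pi(C_j)\,\mathbb P(S\mid\theta_j)}{a\,\mathbb P(S\mid\theta^*)}} .
$$

By (3.1), $\mathbb P(S\mid\theta)\le e^{n\alpha+\alpha_0}\,\mathbb P(S\mid\theta_j)$ for $\theta\in C_j$. Therefore

$$
\frac{1-u}{u}=\frac{\int_{\Theta^\complement}\mathbb P(S\mid\theta)\,\mathrm d\pi(\theta)}{\int_{\Theta_{\rm eq}}\mathbb P(S\mid\theta)\,\mathrm d\pi(\theta)}\le W^2 .
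$$

The computation (A.3), with $\sum_j\sqrt{\pi(C_j)}\le\sqrt N$, gives $\mathbb E[W]\le\delta\varepsilon$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Corollary 4.7

*Proof.* We still have $\mathbb P(S\mid\theta^*)>0$ almost surely. With $W$ as in Appendix A, (A.2) and (1.2) give $\mathtt{err}_{\rm CoT}\le\mathtt{err}_{\rm pre}+(1+2Hb^*)W$. Only the query factor in (A.3) changes. Conditionally on the demonstrations, it is

$$
\sum_{z:\,\mu(z)>0}\mu(z)\sqrt{\frac{\mathbb P(z_0=z\mid\theta)}{\mathbb P(z_0=z\mid\theta^*)}}\le\sqrt\kappa\sum_z\sqrt{\mu(z)\,\mathbb P(z_0=z\mid\theta)}\le\sqrt\kappa .
$$

Taking expectations gives the claim. ∎

### B.4 Proof of Proposition 4.8

*Proof.* We replace Step 1 by the standard argument that bounds the entropy of a mixture (see, e.g., Melbourne et al., 2018). We may assume $\mathtt{err}_{\rm pre}<\infty$. We may also assume $u<1$, since otherwise $p=q$.

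By (A.1), $q=up+wp'$, where $w=1-u$ and $p'$ is a probability distribution. Using $q\ge up$, $q\ge wp'$ and $\mathtt{KL}(p',r)\ge0$, we obtain

$$
\mathtt{err}_{\rm pre}\ge\sum up\log\frac{up}{r}+\sum wp'\log\frac{wp'}{r}\ge u\,\mathtt{err}_{\rm CoT}+u\log u+w\log w .
$$

Divide by $u$ and put $R=w/u$. By (1.2),

$$
\mathtt{err}_{\rm CoT}\le(1+R)\,\mathtt{err}_{\rm pre}+\log(1+R)+R\log(1+1/R)\le(1+R)\,\mathtt{err}_{\rm pre}+2\sqrt R .
$$

Step 2 of Appendix A does not use Assumption 4.1, and it shows that $R\le\varepsilon^2$ with probability at least $1-\delta$. ∎
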